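# Projected Hessians on the Unit Circle: Exact Convergence Conditions and Optimal Retardation in One-Shot Design Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-shot methods change the design while a contractive state solver and its adjoint are still iterating. For the one-step method Griewank showed that the design preconditioner must dominate half of a projected Hessian $H(-1)$. He expected this to be far from sufficient, and he asked for the best rate of multi-step variants.

We let the preconditioner vary from step to step above a lower bound $B$. Up to the case of equality, the exact condition is then that $B$ dominate the Hermitian part of $H(\lambda)/(1-\lambda)$ on the whole unit circle. At a nondegenerate minimizer of a $C^2$ problem, strict domination gives local linear convergence for every bounded sequence of preconditioners. Any violation makes one such sequence unstable, provided there are at least two design variables (three for general multi-step schemes). A tangential version of the condition separates global convergence with capped steps on compact level sets from ascent with arbitrarily short steps.

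We also determine, up to constants, the best worst-case rate of every scheme with $s$ state steps and $r$ coupled steps per design change. The problems have contraction factor $\rho\ge1/2$ and a bounded, possibly indefinite, Lagrangian Hessian. If the preconditioner is controlled only up to a fixed factor $\kappa>1$, the least worst-case retardation is asymptotic to $\log\frac1{1-\rho}\big/\log\frac{\kappa+1}{\kappa-1}$ as $\rho\to1$.

**Keywords:** One-shot optimization, Adjoint iteration, Variable metric, Circle criterion, Bounded retardation

## 1 Introduction

In simulation based design, the state $y\in\mathbb R^n$ belonging to a design $u\in\mathbb R^m$ is often available only as the limit of an iteration. The task then reads

$$\mathbf{Min}\ f(y,u)\quad\text{s.t.}\quad y=G(y,u).$$

Throughout, $f$ and $G$ are twice continuously differentiable and

$$\|G_y(y,u)\|\le\rho<1\quad\text{for all }x=(y,u). \tag{1}$$

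Hence each design has a unique feasible state $y_*(u)$, and we put $F(u)=f(y_*(u),u)$. A minimizer is *nondegenerate* if $\nabla^2F\succ0$ there. Vectors are columns, norms are Euclidean, $|e|_P^2=e^TPe$, and $\operatorname{Re}M=(M+M^*)/2$.

A one-shot method takes design steps $d_k=-H_k^{-1}g_k$. Here $H_k\succ0$ is a symmetric preconditioner, and $g_k$ is a reduced gradient formed from unconverged states and adjoints. With $N=f+\bar y^TG$, Griewank [9] introduced the projected Hessians

$$H(\lambda)=[Z(\lambda)^T,I]\,N_{xx}\,[Z(\lambda)^T,I]^T,\qquad Z(\lambda)=(\lambda I-G_y)^{-1}G_u . \tag{2}$$

By examining real eigenvalues he found that the one-step method needs a limiting preconditioner $H_*\succeq\frac12H(-1)$. He left open what is sufficient, how convergence can be forced, and how the best rate of a multi-step scheme depends on $\rho$.

### Main Results

In practice secant updates and step control keep changing $H_k$. We therefore ask which lower bounds $B$ guarantee convergence for all bounded sequences $H_k\succeq B$. The answer is

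$$B\succeq W(\lambda)\equiv\operatorname{Re}\frac{H(\lambda)}{1-\lambda}\qquad\text{for all }|\lambda|=1, \tag{3}$$

with $W(1)$ defined by continuity. Griewank's inequality is the case $\lambda=-1$.

- At every nondegenerate minimizer, (3) is sufficient for local convergence if it holds strictly. It is necessary if $m\ge2$, or $m\ge3$ for general multi-step schemes (Theorem 1).
- Away from stationary points only directions tangent to the level set of $F$ matter. Strict inequality on a compact sublevel set gives global convergence under a cap on the step length. A violation permits a fixed amount of ascent, however small the cap (Theorem 2).
- Suppose that $H_k$ is controlled up to a factor $\kappa$. Under the assumptions of Theorem 1, the best convergence factor on the given problem is $1-(1+o(1))/(\kappa\tau)$ as $\kappa\to\infty$, where $\tau$ is read off from $W$ (Theorem 3).
- For fixed $\kappa$ we find the order of the best worst-case rate of every multi-step scheme proposed in [9]. For $\kappa>1$ no choice of the repetition numbers achieves bounded retardation as $\rho\to1$ (Theorem 4).

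### Related Concepts

*Bounded retardation*, meaning optimization at a bounded multiple of the cost of simulation, is the stated aim of Gauger et al. [8]. Hamdi and Griewank [11] proved descent on a doubly augmented Lagrangian for all sufficiently large preconditioners. That approach has been extended to inequality constraints in [6]. Bosse, Lehmann and Griewank [3] bounded the spectral radius of multi-step cycles.

Bonazzoli, Haddar and Vu [1, 2] treated complex eigenvalues for linear inverse problems. They obtained sufficient step size bounds, and exact ones in the scalar case. Further sufficient conditions come from the tracking inequalities of Dizon and Valkonen [5] and, for variable metric flows, from Hauswirth et al. [12]. These general bounds rest on norm estimates and do not locate the threshold of a given problem.

In control theory, (3) is an instance of Tsypkin's form [16] of the circle criterion. Such conditions are familiar in integral control [7], and our sufficiency proof follows the classical route through the Kalman–Yakubovich–Popov lemma [15]. The criterion is known to be exact against perturbations with memory [4, 14], and a related multiplier test is exact once the system is replicated [13]. For a fixed system with memoryless gains it is in general only sufficient.

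The main new point here is necessity for each fixed problem, using only symmetric rank-one modifications of $B$. Small oscillations along a level set gain energy from the lag of the solver, and the objective value stores that gain.

## 2 The Cycle and its Projected Hessians

Write $z=(y,\bar y)$. A *normal* step replaces $y$ by $G(y,u)$. A *coupled* step replaces $z$ by $(G(y,u),\nabla_yN(z,u))$. For fixed $u$ the coupled step has a unique fixed point $z_*(u)$, and $\nabla F(u)=\nabla_uN(z_*(u),u)$. The schemes of [9] are

$$\cdots\to[\mathbf{normal},\mathbf{adjoint},\mathbf{optim}]\to\cdots \tag{4}$$

$$\cdots\to[\mathbf{normal}]^s\to[\mathbf{normal},\mathbf{adjoint}]^r\to\mathbf{optim}\to\cdots \tag{5}$$

with $s\ge0$ and $r\ge1$. A cycle of either has the form

$$z_{k+1}=\Phi(z_k,u_k),\qquad g_k=\Gamma(z_k,u_k),\qquad u_{k+1}=u_k+d_k. \tag{6}$$

In (4), $\Phi$ is one coupled step and $\Gamma=\nabla_uN$. In (5), $\Phi$ is the composition of the $\ell=s+r$ steps and $\Gamma(z,u)=\nabla_uN(\Phi(z,u),u)$.

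### Error Expansions

At $(z_*(u),u)$ let $A=\Phi_z$, $C=\Gamma_z$ and $D=z_*'(u)$. The matrix $A$ is block triangular, with powers of $G_y$ and $G_y^T$ on its diagonal. Its spectral radius is therefore below one. For $e_k=z_k-z_*(u_k)$, Taylor's theorem gives

$$e_{k+1}=Ae_k-Dd_k+o(|e_k|+|d_k|),\qquad g_k=\nabla F(u_k)+Ce_k+o(|e_k|), \tag{7}$$

$$F(u_{k+1})-F(u_k)=g_k^Td_k+q(e_k,d_k)+o(|e_k|^2+|d_k|^2), \tag{8}$$

where

$$q(e,d)=\tfrac12d^T\nabla^2F\,d-d^TCe .$$

The coefficients are evaluated at $u_k$. The remainders are uniform for $u_k$ in compact sets.

### The Matrix $W(\lambda)$

For either scheme define

$$\begin{gathered}T(\lambda)=C(\lambda I-A)^{-1}D=\sum_{j\ge1}T_j\lambda^{-j},\\ H(\lambda)=\nabla^2F+(1-\lambda)T(\lambda),\qquad W(\lambda)=\tfrac12\nabla^2F+\operatorname{Re}T(\lambda).\end{gathered} \tag{9}$$

This $W$ agrees with (3), since $\operatorname{Re}\frac1{1-\lambda}=\frac12$ on the unit circle. Extending $q$ to a Hermitian form, we have

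$$q\big(-(\lambda I-A)^{-1}Dv,\ v\big)=v^*W(\lambda)v\qquad(v\in\mathbb C^m). \tag{10}$$

Differentiating the fixed point identities yields $\Phi_u=(I-A)D$ and $\nabla^2F=\Gamma_u+CD$. Hence $H(\lambda)=\Gamma_u+C(\lambda I-A)^{-1}\Phi_u$. At a stationary point, with constant $H_k^{-1}=K$, the Jacobian $J$ of (6) thus satisfies

$$\det(\lambda I-J)=\det(\lambda I-A)\,\det\big((\lambda-1)I+KH(\lambda)\big). \tag{11}$$

For the one-step scheme

$$A=\begin{bmatrix}G_y&0\\N_{yy}&G_y^T\end{bmatrix},\qquad \Phi_u=\begin{bmatrix}G_u\\N_{yu}\end{bmatrix},\qquad C=[N_{uy},G_u^T],$$

and substitution recovers (2). In this case $H(\lambda)^T=H(\lambda)$, so every $T_j$ is symmetric and $W(\lambda)$ is real. The same holds for (5) with $s=0$, whose coefficients $T_j$ form a subsequence of those of (4). For necessity at a minimizer we shall assume that

$$m\ge3,\quad\text{or}\quad m=2\text{ and the scheme is (4) or has }s=0. \tag{12}$$

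## 3 Exact Convergence Condition on $H_k$

### A Merit Function

We use the strict Kalman–Yakubovich–Popov lemma [15, Theorem 2], which needs no controllability. Let $A$ have no eigenvalue on the unit circle. Let $p$ be a real quadratic form whose Hermitian extension satisfies $p(-(\lambda I-A)^{-1}Dv,v)<0$ for all $|\lambda|=1$ and $v\ne0$. Then there is a real symmetric $P$ for which

$$p(e,d)+(Ae-Dd)^TP(Ae-Dd)-e^TPe$$

is negative definite.

**Proposition 1.** *If $M$ is real symmetric and $M\succ W(\lambda)$ for all $|\lambda|=1$, there are $P\succ0$ and $c>0$ such that for all $e,d$*

$$q(e,d)+|Ae-Dd|_P^2-|e|_P^2\le d^TMd-c\,(|e|^2+|d|^2). \tag{13}$$

*Proof.* By (10) the lemma applies to $p=q-d^TMd$. Setting $d=0$ gives $A^TPA\prec P$. Since the spectral radius of $A$ is below one, this implies $P\succ0$. ∎

### Climbing Uphill

For the converse we construct a finite block of cycles, called a *stroke*. It raises $F$ and restores the error bound needed for the next stroke.

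**Proposition 2.** *Let $B(u)\succ0$ be continuous. Suppose that $v^*(W(\lambda)-B)v>0$ at a design $u^\circ$, for some $|\lambda|=1$ and $v\in\mathbb C^m$. Let $\nu,b\in\mathbb R^m$ satisfy $|\nu|=1$, $\nu^Tv=0$ and $\nu^Tb=1$.*

*Then there are an integer $L$ and constants $c_1,c_2,\delta,\omega>0$ with the following property. Whenever $\varepsilon>0$, $\nabla F(u)\neq0$ and*

$$|z-z_*(u)|\le\delta\varepsilon,\qquad |u-u^\circ|+\varepsilon+\frac{\varepsilon}{|\nabla F(u)|}+\left|\frac{\nabla F(u)}{|\nabla F(u)|}-\nu\right|\le\omega, \tag{14}$$

*there are $L$ cycles leading from $(z,u)$ to a point $(z',u')$ with*

$$|z'-z_*(u')|\le\delta\varepsilon,\qquad u'-u\in\mathbb Rb,\qquad F(u')\ge F(u)+c_1\varepsilon^2. \tag{15}$$

*In these cycles $|d_j|\le c_2\varepsilon$, the matrix $H_j-B(u_j)$ is positive semidefinite of rank one, and $\|H_j\|\le c_2|\nabla F(u)|^2/\varepsilon^2$.*

*Proof.* Evaluate $A,D,q,W$ and $B$ at $u^\circ$. For a finite real sequence $p_j$ and a vector $\xi_0$ put

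$$\xi_{j+1}=A\xi_j-Dp_j,\qquad \Theta(\xi_0)=\sum_j\big[q(\xi_j,p_j)-p_j^TBp_j\big].$$

By continuity we may assume that $\lambda$ is a root of unity with $\lambda^2\ne1$. Let $L_0$ be a multiple of its order, and take $p_j=\operatorname{Re}(\lambda^jv)$, the componentwise real part, for $0\le j<L_0$. Then $\sum p_j=0$ and $\nu^Tp_j=0$.

For $\xi_0=0$, the sequence $\xi_j$ approaches the periodic solution $-\operatorname{Re}(\lambda^j(\lambda I-A)^{-1}Dv)$ geometrically. Since $\sum\lambda^{2j}=0$, identity (10) gives

$$\Theta(0)=\tfrac12L_0\,v^*(W(\lambda)-B)v+O(1)\qquad(L_0\to\infty).$$

Fix $L_0$ so that $\Theta(0)=4c_1>0$. Next fix $\delta$ so that $\Theta(\xi_0)\ge3c_1$ for $|\xi_0|\le\delta$. Finally append terms $p_j=0$, up to a total length $L$, so that $|\xi_L|\le\delta/2$ for all these $\xi_0$. This leaves $\Theta$ unchanged because $q(\xi,0)=0$. Put $\eta=c_1/L$.

In the nonlinear cycle started at $(z,u)$, choose the steps

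$$d_j=\varepsilon p_j-t_jb,\qquad t_j=\frac{\varepsilon\,g_j^Tp_j+\varepsilon^2(p_j^TBp_j+\eta)}{g_j^Tb}.$$

They satisfy exactly

$$g_j^Td_j=-\varepsilon^2(p_j^TBp_j+\eta). \tag{16}$$

Let $\xi_0=(z-z_*(u))/\varepsilon$. We claim that, uniformly under (14) as $\omega\to0$,

$$u_j=u+O(\varepsilon),\quad e_j=\varepsilon(\xi_j+o(1)),\quad g_j=|\nabla F(u)|(\nu+o(1)),\quad d_j=\varepsilon(p_j+o(1)).$$

The first two relations hold for $j=0$. If they hold for $j$, then $g_j=\nabla F(u)+O(\varepsilon)$, and (14) gives the third. Since $\nu^Tp_j=0$, $\nu^Tb=1$ and $\varepsilon/|\nabla F(u)|\to0$, the number $t_j$ is well defined and is $o(\varepsilon)$. This is the fourth relation. Now (7) gives the first two for $j+1$. As $L$ is fixed, the claim follows.

By (8) and (16),

$$F(u_L)-F(u)=\varepsilon^2\big(\Theta(\xi_0)-L\eta+o(1)\big)\ge\varepsilon^2(2c_1+o(1)).$$

Also $|e_L|\le\varepsilon(\delta/2+o(1))$ and $u_L-u=-(\sum t_j)b$. This proves (15) for small $\omega$.

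It remains to realize the steps by preconditioners. By (16), the vector $w_j=-g_j-B(u_j)d_j$ satisfies $w_j^Td_j=\varepsilon^2(\eta+o(1))>0$. Hence

$$H_j=B(u_j)+\frac{w_jw_j^T}{w_j^Td_j}$$

is of the required form, and $H_jd_j=-g_j$. Its norm bound follows from $|w_j|=|\nabla F(u)|(1+o(1))$ and $\varepsilon\le\omega|\nabla F(u)|$. ∎

### The Local Criterion

The *linearized cycle* at a minimizer is (6) for the problem with iteration function $G_yy+G_uu$ and objective $\frac12x^TN_{xx}x$. It has the same $A,C,D$ and $W$, and the remainders in (7) and (8) vanish.

**Theorem 1.** *Let $u_*$ be a nondegenerate minimizer, let $W$ be evaluated there, and let $B\succ0$.*

*(i) Suppose that $B\succ W(\lambda)$ for all $|\lambda|=1$, and let $\kappa\ge1$. Then all runs with $B\preceq H_k\preceq\kappa B$ that start sufficiently close to $(z_*(u_*),u_*)$ converge to it R-linearly, with a common factor.*

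*(ii) Assume (12), and suppose that $B-W(\lambda)$ has a negative eigenvalue for some $|\lambda|=1$. Then for some $\kappa$ there are runs with $B\preceq H_k\preceq\kappa B$ that start arbitrarily close to the solution and leave a fixed neighborhood of it. In the linearized cycle such a run diverges geometrically.*

*Proof.* (i) Take $P$ from Proposition 1 with $M=B$, and put $V_k=F(u_k)-F(u_*)+|e_k|_P^2$. Near the solution $V_k$ is equivalent to $|e_k|^2+|u_k-u_*|^2$. There (7), (8) and (13) give

$$V_{k+1}-V_k\le d_k^T(B-H_k)d_k-\tfrac c2(|e_k|^2+|d_k|^2).$$

The first term is nonpositive. Moreover $|g_k|\le\kappa\|B\||d_k|$ and $|u_k-u_*|=O(|g_k|+|e_k|)$. Thus $V_k$ decreases by a fixed factor in each cycle.

(ii) Choose $v$ with $v^*(W(\lambda)-B)v>0$, taking it real if $W(\lambda)$ is real. By (12) there is a real unit vector $\nu$ with $\nu^Tv=0$. Choose $b$ and $a>0$ with $\nabla^2F(u_*)b=a\nu$ and $\nu^Tb=1$. On the ray $u=u_*+tb$ we then have $\nabla F(u)=t(a\nu+o(1))$ as $t\downarrow0$.

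Apply Proposition 2 with $u^\circ=u_*$ and $\varepsilon=\theta t$. For small fixed $\theta$ and $t_0$, the second condition in (14) holds for $0<t\le t_0$, and a stroke moves $t$ to some $t'\in[t/2,3t/2]$. We may also assume that $0<dF/dt\le2at$ on $(0,2t_0]$.

The gain $c_1\theta^2t^2$ in (15) then forces

$$t'\ge\Big(1+\frac{c_1\theta^2}{3a}\Big)t .$$

In particular the error condition in (14) holds for the next stroke. Starting from $z=z_*(u)$ at any small $t>0$, we can therefore continue until $t>t_0$. The bound on $\|H_j\|$ does not depend on $t$, which provides $\kappa$. In the linearized cycle the construction is invariant under scaling, so it never ends. ∎

### The Global Criterion

Let $B(u)\succ0$ be continuous. At an arbitrary design $u$ consider the condition

$$v^*\big(B(u)-W(\lambda)\big)v>0\quad\text{for all }|\lambda|=1\text{ and }v\in\mathbb C^m\setminus\{0\}\text{ with }\nabla F(u)^Tv=0. \tag{17}$$

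At stationary points this is the strict form of (3). Of the steps we require only

$$g_k^Td_k+d_k^TB(u_k)d_k\le0. \tag{18}$$

This holds if $H_k\succeq B(u_k)$, and it is preserved when a step is shortened.

**Theorem 2.** *(i) Let $\Omega=\{F\le\varphi\}$ be compact and let (17) hold on $\Omega$. Let $F(u_0)<\varphi$, let $z_0$ be arbitrary, and let $\eta>0$. Then there is $\Delta>0$ such that every run obeying (18) and $|d_k|\le\Delta$ satisfies*

$$\sup_kF(u_k)\le F(u_0)+\eta,\qquad\sum_k(|e_k|^2+|d_k|^2)<\infty.$$

*In particular, let $U\ni u_0$ be closed and convex and let $H_k\succeq B(u_k)$ be bounded. Obtain $d_k$ by minimizing $g_k^Td+\frac12d^TH_kd$ subject to $u_k+d\in U$, and shortening the result to length $\Delta$ if necessary. Then all cluster points of $u_k$ are stationary for $F$ on $U$.*

*(ii) Suppose that $\nabla F(u_0)\ne0$ and that the form in (17) is negative at $u_0$ for some admissible $\lambda$ and $v$. Then there is $\eta>0$ such that, for every $\Delta>0$, some run from $(z_*(u_0),u_0)$ with $H_k\succeq B(u_k)$ and $|d_k|\le\Delta$ reaches $F(u_k)\ge F(u_0)+\eta$.*

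*Proof.* (i) There are $\theta\in(0,1)$ and $\mu>0$ with

$$M(u)\equiv(1-\theta)B(u)+\mu\nabla F(u)\nabla F(u)^T\succ W(\lambda)\qquad(u\in\Omega,\ |\lambda|=1).$$

Otherwise we could take violating unit vectors for $\theta=1/j$, $\mu=j$, and a limit of them would contradict (17).

At each $u$, the matrices $P$ satisfying (13) for some $c>0$ form a nonempty convex set, and each of them works in a neighborhood of $u$. A partition of unity therefore gives a continuous $P(u)\succ0$ on $\Omega$ with a uniform $c$.

Put $V_k=F(u_k)+|e_k|^2_{P(u_k)}$. By (7) and (18),

$$g_k^Td_k+d_k^TM(u_k)d_k\le\theta\,g_k^Td_k+2\mu(g_k^Td_k)^2+O(|e_k|^2|d_k|^2).$$

For short steps the first two terms on the right have a nonpositive sum. Hence there is $\delta>0$ such that

$$V_{k+1}\le V_k-\tfrac c2(|e_k|^2+|d_k|^2),\qquad |e_{k+1}|_{P(u_{k+1})}\le\sigma|e_k|_{P(u_k)}+c'|d_k| \tag{19}$$

whenever $u_k,u_{k+1}\in\Omega$ and $|e_k|,|d_k|\le\delta$. The second inequality, with constants $\sigma<1$ and $c'$, comes from (7) and the case $d=0$ of (13).

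We may assume $F(u_0)+\eta<\varphi$. Choose $0<\delta'\le\sqrt{\eta/2}$ so that $|e|_{P(u)}\le\delta'$ implies $|e|\le\delta$.

With the design frozen at $u_0$, the states converge by (1). The adjoint errors then obey a contractive recursion with vanishing forcing, so they tend to zero as well. By continuity there is $k_0$ such that, for all small $\Delta$, every run has $F(u_k)\le F(u_0)+\eta/2$ for $k\le k_0$ and $|e_{k_0}|_{P(u_{k_0})}\le\delta'$.

Reduce $\Delta$ so that $\Delta\le\delta$, $c'\Delta\le(1-\sigma)\delta'$, and every step from $\{F\le F(u_0)+\eta\}$ ends in $\Omega$. Induction with (19) gives $|e_k|_{P(u_k)}\le\delta'$ and $V_k\le F(u_0)+\eta$ for all $k\ge k_0$. Summing (19) proves the first assertion.

For the second, the minimizer $\hat d_k$ satisfies

$$(g_k+H_k\hat d_k)^T(u-u_k-\hat d_k)\ge0\quad\text{for all }u\in U.$$

Taking $u=u_k$ gives (18). Since $d_k\to0$, eventually $d_k=\hat d_k$. Passing to the limit along a convergent subsequence proves stationarity.

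(ii) Apply Proposition 2 with $u^\circ=u_0$ and $b=\nu=\nabla F(u_0)/|\nabla F(u_0)|$. Choose $t_0>0$ so that, on the segment $u_0+tb$ with $|t|\le t_0$, the function $F$ increases strictly and the second condition in (14) holds for all small $\varepsilon$.

Take such an $\varepsilon$ with $c_2\varepsilon\le\Delta$ and $Lc_2\varepsilon\le t_0/2$. Successive strokes raise $F$ by at least $c_1\varepsilon^2$ each, until $t\in(t_0/2,t_0]$. So we may take $\eta=F(u_0+t_0b/2)-F(u_0)$. ∎

The method in (i) needs no line search and never evaluates the merit function. Its cap is active only finitely often.

### Constant Preconditioners

Necessity in Theorem 1 uses the variation of $H_k$. If only constant matrices above $B$ are admitted, there is a weaker exact test. It also involves only one real design direction at a time.

**Proposition 3.** *Consider (4), or (5) with $s=0$, at a stationary point, and let $B\succ0$. Some constant $H_*\succeq B$ gives $J$ a spectral radius above one if and only if there are $|\lambda|>1$ and $v\in\mathbb R^m\setminus\{0\}$ for which $v^TH(\lambda)v/(1-\lambda)$ is real and at least $v^TBv$.*

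*Proof.* Given such $\lambda$ and $v$, call the real value $a$. Then $K=vv^T/a\preceq B^{-1}$ makes (11) vanish at $\lambda$. For small $\eta>0$, the positive definite matrix $(1-\eta)K+\eta B^{-1}\preceq B^{-1}$ still produces a root outside the unit disc.

Conversely, such a root gives $w\ne0$ with $H(\lambda)w=(1-\lambda)H_*w$. Write $H(\lambda)/(1-\lambda)-B=X+iY$ with $X,Y$ real symmetric, and $w=w_1+iw_2$. Then

$$w_1^TYw_1+w_2^TYw_2=0,\qquad w_1^TXw_1+w_2^TXw_2\ge0.$$

Multiplying $w$ by $i$ interchanges the two terms of the first sum. By continuity, some phase factor makes both vanish. One of the nonzero vectors among $w_1,w_2$ then serves as $v$. ∎

## 4 Best Rates and Retardation

In this section we consider the linearized cycle at a nondegenerate minimizer. A linear change of the design variables gives $H(1)=I$.

Let $\gamma(B,\kappa)$ be the supremum of the R-factors $\limsup_k|(z_k,u_k)|^{1/k}$ over all runs with $B\preceq H_k\preceq\kappa B$, and put

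$$\gamma(\kappa)=\inf_{B\succ0}\gamma(B,\kappa).$$

Thus the preconditioner may be tuned to the problem, but it is realized only up to the factor $\kappa$.

### The Rate on a Given Problem

Define

$$\tau=\min\{t:\ tH(1)\succeq W(\lambda)\text{ for all }|\lambda|=1\}.$$

This number is invariant under linear changes of $u$. It is at least $\frac12$, because $T$ has mean zero on the circle.

**Theorem 3.** *Under (12), $\ \lim_{\kappa\to\infty}\kappa\,(1-\gamma(\kappa))=1/\tau$. The limit is approached by $B=tH(1)$ as $t\downarrow\tau$.*

*Proof.* Let $t>\tau$ and $B=tI$. Take $P$ and $c<t$ from Proposition 1 with $M=B$. For $V_k=\frac12|u_k|^2+|e_k|_P^2$ we get

$$V_{k+1}-V_k\le g_k^Td_k+(t-c)|d_k|^2-c|e_k|^2 .$$

The eigenvalues $\sigma$ of $H_k^{-1}$ lie in $[1/(\kappa t),1/t]$. For large $\kappa$, the concave function $\sigma-(t-c)\sigma^2$ is at least $(1-1/\kappa)/(\kappa t)$ at both endpoints. Also $|g_k|^2\ge(1-\eta)|u_k|^2-|Ce_k|^2/\eta$ for any $\eta\in(0,\frac12)$. Hence, for large $\kappa$,

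$$V_{k+1}\le\Big(1-\frac{2(1-2\eta)}{\kappa t}\Big)V_k .$$

This shows that the lower limit is at least $1/\tau$.

Suppose now that $\gamma(B_\kappa,\kappa)\le1-a/\kappa$ along a sequence $\kappa\to\infty$, with $a>1/\tau$. We first show that $K_\kappa=B_\kappa^{-1}$ is bounded.

Fix a real $\lambda_0>1$ with $\|H(\lambda_0)-I\|\le\frac12$. In every orthonormal basis, the principal minors of $H(\lambda_0)$ are positive and its diagonal entries are at least $\frac12$. Expansion in an eigenbasis of $K_\kappa$ gives

$$\det\big((\lambda_0-1)I+K_\kappa H(\lambda_0)\big)\ge\tfrac12(\lambda_0-1)^{m-1}\operatorname{tr}K_\kappa .$$

By (11) the left side is bounded, since all eigenvalues of $J$ lie in the unit disc. So we may assume $K_\kappa\to K_\infty$.

Next use the constant preconditioner $\kappa B_\kappa$, and put $\lambda=1-w/\kappa$ in (11). The functions $\det(K_\kappa H(1-w/\kappa)-wI)$ converge locally uniformly to $\det(K_\infty-wI)$. Their zeros satisfy $|1-w/\kappa|\le1-a/\kappa$, and hence $\operatorname{Re}w\ge a$. Hurwitz's theorem gives $K_\infty\succeq aI$.

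Choose $t\in(1/a,\tau)$. By Theorem 1(ii), $\gamma(tI,\kappa_0)>1$ for some $\kappa_0$. But for large $\kappa$ we have $B_\kappa\preceq tI\preceq\kappa_0tI\preceq\kappa B_\kappa$. This is a contradiction. ∎

For large $\kappa$ the reduced Hessian therefore has an asymptotically optimal shape. Its step multiplier must be kept just below $1/\tau$.

### The Choice of $s$ and $r$

Write $Z=Z(1)$. Let $\mathcal P(\rho,\chi)$ be the class of linearized problems, of any dimensions, with

$$\|G_y\|\le\rho,\qquad H(1)=I,\qquad\|Z\|\le1,\qquad\|N_{yy}\|,\|N_{yu}\|\le\chi .$$

After a scalar rescaling of $y$, every nondegenerate minimizer belongs to such a class. The matrix $N_{xx}$ may be indefinite.

For the scheme (5), let $\hat\gamma(s,r)$ be the supremum of $\gamma(\kappa)$ over $\mathcal P(\rho,\chi)$. A cycle evaluates $G$ exactly $\ell=s+r$ times, so the worst-case retardation relative to simulation is

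$$R(s,r)=\frac{\ell\,\log\rho}{\log\hat\gamma(s,r)} .$$

**Theorem 4.** *Let $\frac12\le\rho<1$, $\chi\ge1$ and $\kappa\ge1$. For all $s\ge0$ and $r\ge1$,*

$$\frac{\beta}{352\,\kappa^2\chi}\le1-\hat\gamma(s,r)\le40\,\beta,\qquad\beta\equiv(1-\rho^r)\min\Big\{1,\frac{1-\rho^\ell}{r\rho^\ell}\Big\}. \tag{20}$$

*For fixed $\chi$ and fixed $\kappa>1$, as $\rho\to1$,*

$$\inf_{s,r}R(s,r)=(1+o(1))\,\frac{\log\frac1{1-\rho}}{\log\frac{\kappa+1}{\kappa-1}} . \tag{21}$$

*Proof.* Put $E=(G_y^T)^r$ and $S=\sum_{j=0}^{r-1}(G_y^T)^{r-1-j}N_{yy}G_y^{s+j}$. Then

$$A=\begin{bmatrix}G_y^\ell&0\\S&E\end{bmatrix},\qquad C=[N_{uy},G_u^T]A,\qquad D=\begin{bmatrix}Z\\(I-G_y^T)^{-1}(N_{yy}Z+N_{yu})\end{bmatrix}.$$

With $G_u=(I-G_y)Z$ this yields

$$\begin{aligned}T(\lambda)={}&N_{uy}G_y^\ell(\lambda I-G_y^\ell)^{-1}Z+Z^TE(\lambda I-E)^{-1}(N_{yy}Z+N_{yu})\\&+\lambda Z^T(I-G_y^T)(\lambda I-E)^{-1}S(\lambda I-G_y^\ell)^{-1}Z.\end{aligned} \tag{22}$$

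We expand the resolvents and use $\|S\|\le\chi r\rho^{\ell-1}$. For $\rho^r<\gamma<1$ this gives

$$t(\gamma)\equiv\sum_{j\ge1}\|T_j\|\gamma^{-j}\le\chi\left[\frac{3\rho^r}{\gamma-\rho^r}+\frac{4r\rho^\ell}{(\gamma-\rho^r)(\gamma-\rho^\ell)}\right]. \tag{23}$$

*Step 1: attainable rates.* Suppose that $\|H_k^{-1}\|\le\alpha$ and $\|I-H_k^{-1}\|\le\vartheta$ for all $k$, and that

$$2\alpha\,t(\gamma)<1,\qquad\vartheta+2\alpha^2t(\gamma)<\gamma. \tag{24}$$

We claim that the R-factor is at most $\gamma$. We have

$$Ce_k=CA^ke_0-\sum_{j=1}^kT_jd_{k-j},\qquad|CA^ke_0|\le M_0\gamma^k .$$

Assume that $|u_k|\le M\gamma^k$ and that $|d_j|\le2\alpha M\gamma^j$ for $j<k$. Then $|Ce_k|\le(M_0+2\alpha t(\gamma)M)\gamma^k$. If $M$ is large, (24) and $d_k=-H_k^{-1}(u_k+Ce_k)$ give $|d_k|\le2\alpha M\gamma^k$ and $|u_{k+1}|\le M\gamma^{k+1}$. The bounds thus hold for all $k$, and $e_k=O(\gamma^k)$ follows from (7).

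For $\gamma\ge(1+\rho^r)/2$, estimate (23) gives $t(\gamma)\le22\chi/\beta$. Take

$$\alpha=\frac{\beta}{88\kappa\chi},\qquad B=I/\alpha,\qquad\vartheta=1-\frac\alpha\kappa,\qquad\gamma=1-\frac{\alpha}{4\kappa}.$$

Then $\gamma\ge(1+\rho^r)/2$ and (24) holds. This proves the left inequality in (20).

*Step 2: problems with large $T$.* The scalar problem with $G_y=\rho$, $G_u=N_{yy}=N_{yu}=0$ and $N_{uu}=1$ shows that

$$\hat\gamma(s,r)\ge\max\Big\{\rho^r,\frac{\kappa-1}{\kappa+1}\Big\}. \tag{25}$$

This proves the right inequality in (20) if $r\rho^\ell/(1-\rho^\ell)\le40$. Assume the contrary, so that $\varepsilon\equiv20\beta\le(1-\rho^r)/2$.

Let $\sigma=(-1)^r$. Put $\mu=1-\varepsilon$ if $r$ is even and $\mu=1$ if $r$ is odd, and let $\lambda=\sigma\mu$. We construct a problem with

$$m=1,\qquad|Z|=\|N_{yy}\|=1,\qquad N_{yu}=0,\qquad|T(\lambda)|\ge2/\varepsilon. \tag{26}$$

The remaining data are $G_u=(I-G_y)Z$ and $N_{uu}=1-Z^TN_{yy}Z$.

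The first term of (22) vanishes, and the second has modulus at most $2/(1-\rho^r)\le1/(20\beta)$. It therefore suffices to make the third at least $1/(5\beta)$ in modulus. For complex $a,b$ of modulus $\rho$, define

$$\psi(b,a)=\frac{\lambda(1-b)\sum_{j=0}^{r-1}b^{r-1-j}a^{s+j}}{(\lambda-b^r)(\lambda-a^\ell)},$$

and note that $\mu(1+\rho)\rho^{\ell-1}\ge\rho^\ell$.

If $s$ is even or $\rho^\ell\le\frac12$, take $n=1$, $G_y=-\rho$ and $Z=N_{yy}=1$. The third term is $\psi(-\rho,-\rho)$. The two factors of its denominator have moduli at most $1-\rho^r$ and $3(1-\rho^\ell)$. Its modulus is thus at least $1/(3\beta)$.

If $s$ is odd and $\rho^\ell>\frac12$, identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Let $G_y$ multiply the two components by $b=-\rho$ and $a=-\rho e^{i\pi/\ell}$. Take $Z=(1,1)/\sqrt2$ and

$$y^TN_{yy}y'=\operatorname{Re}\big[w(y_1y_2'+y_2y_1')\big],\qquad|w|=1 .$$

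The third term equals $\frac12\operatorname{Re}[w(\psi(b,a)+\psi(a,b))]$. The sums in both numerators have modulus

$$\rho^{\ell-1}\frac{\sin(\pi r/2\ell)}{\sin(\pi/2\ell)}\ge\frac2\pi\,r\rho^{\ell-1}.$$

Since $b^r=\sigma\rho^r$, $a^\ell=\sigma\rho^\ell$ and $b^\ell=-\sigma\rho^\ell$, we find

$$|\psi(b,a)|\ge\frac2{\pi\beta},\qquad\frac{|\psi(a,b)|}{|\psi(b,a)|}\le\frac{\mu-\rho^\ell}{\mu+\rho^\ell}\le\frac13 .$$

A suitable $w$ makes the third term at least $2/(3\pi\beta)>1/(5\beta)$. This establishes (26).

*Step 3: no preconditioner is fast.* Reversing the sign of $N_{yy}$, and adjusting $N_{uu}$, reverses the sign of $T$. For a constant preconditioner $B>0$, the real zeros of

$$\phi(\zeta)=1+(1-\zeta)(T(\zeta)-B),\qquad|\zeta|>\rho^r,$$

are eigenvalues of $J$ by (11). We have $\phi(1)=1$, and $\phi(\zeta)\to-\infty$ as $\zeta\to-\infty$.

If $|T(1-\varepsilon)|\ge1/\varepsilon$, choose the sign that makes this value negative. Then $\phi(1-\varepsilon)<0$ for every $B$.

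Otherwise $r$ is odd by (26), and we choose the sign with $T(-1)\ge2/\varepsilon$. For $B\ge2/\varepsilon$ we again get $\phi(1-\varepsilon)<0$. For $B<2/\varepsilon$ we get $\phi(-1)>0$, and hence an eigenvalue below $-1$.

In every case the spectral radius is at least $1-\varepsilon$ for all $B$. This completes the proof of (20).

*Step 4: the best repetition numbers.* Put $\Lambda=\log\frac1{1-\rho}$ and $\vartheta=\frac{\kappa-1}{\kappa+1}$, and fix $\eta\in(0,1)$.

Take $s=0$, $r=\lceil(1+\eta)\Lambda/(1-\rho)\rceil$ and $B=\frac{\kappa+1}{2\kappa}I$. Step 1 applies with this $\vartheta$ and $\alpha=2$. Since $r\rho^r\to0$, estimate (23) gives $t(\gamma)\to0$ for each fixed $\gamma\in(\vartheta,1)$. Therefore

$$R(0,r)\le(1+\eta+o(1))\,\Lambda/\log(1/\vartheta).$$

Conversely, if $\ell\log(1/\rho)\ge(1-\eta)\Lambda$, then (25) gives $R(s,r)\ge(1-\eta)\Lambda/\log(1/\vartheta)$.

Otherwise $\rho^\ell>(1-\rho)^{1-\eta}$. With $1-\rho^r\le r(1-\rho)$ we obtain

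$$\beta\le(1-\rho)^\eta(1-\rho^\ell)\le(1-\rho)^\eta\min\{1,\ell\log(1/\rho)\}.$$

For $\rho$ near one, (20) gives $\log(1/\hat\gamma)\le80\beta$. Hence $R(s,r)\ge(1-\rho)^{-\eta}/80$, which eventually exceeds any fixed multiple of $\Lambda$. Letting $\eta\to0$ proves (21). ∎

The slow examples use only constant preconditioners. For fixed $s$ and $r$, (20) gives a retardation of order $1/(1-\rho)$. In particular, doubling the coupled step, as considered in [9], does not remove the effect of alternating modes.

### The Cost of Piggy-backing

The logarithm in (21) comes from the factor $r$ in $S$, which is the time-lag of the adjoint [10]. Suppose instead that $r$ normal steps are followed by $r$ adjoint steps at the final state. Then (22) holds with $\ell$ replaced by $r$ and with

$$(I-G_y^T)S=(I-E)N_{yy}G_y^r .$$

The factor $r$ now disappears from (23). Condition (24) holds, with $\alpha=2$ and $\gamma=(1+\vartheta)/2$, as soon as $\rho^r$ is below a constant depending on $\kappa$ and $\chi$. This sequential ordering, of the kind studied in [3], thus has bounded retardation on the same class. The logarithm is the price of iterating the adjoint simultaneously with the state.

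## 5 Verification on Model Problems

We evaluate (3) for the one-step scheme on two linear-quadratic problems. In the first it is decided at $\lambda=-1$, and in the second at $\lambda=1$.

The first is the test problem of [9] without its exponential term. The Laplace equation on the unit square is periodic in the horizontal direction. The Dirichlet data are fixed at the bottom and equal to $u$ at the top, where the flux is tracked. We use five-point differences of width $h$, Jacobi's method and a one-sided difference for the flux.

Then $G_y$ is symmetric, the top interior row of $y$ is $4G_u^Ty$, and

$$x^TN_{xx}x=\tfrac2h\,|u-4G_u^Ty|^2+u^TQu,$$

where $Q\succeq0$ is any regularization matrix.

**Proposition 4.** *For this problem, on every mesh, $H(1)\succ0$ and $W(\lambda)\preceq\frac12H(-1)$ for all $|\lambda|=1$.*

*Proof.* We have $H(\lambda)=\frac2hY(\lambda)^2+Q$ with $Y(\lambda)=I-4G_u^T(\lambda I-G_y)^{-1}G_u$. The regularization contributes the constant $Q/2$ to $W$.

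The matrices $Y(\lambda)$ are symmetric circulants, so the real Fourier basis diagonalizes all of them. Each diagonal entry has the form

$$\upsilon(\lambda)=\upsilon(1)+(\lambda-1)\sum_j\frac{b_j}{\lambda-a_j},\qquad b_j\ge0,$$

where the $a_j\in(-1,1)$ are eigenvalues of $G_y$. The matrix $I-Y(1)$ has nonnegative entries and row sums $1-h$. Hence $\upsilon(1)\ge h$, and $H(1)\succ0$. Now

$$\frac{\upsilon(\lambda)^2}{1-\lambda}=\frac{\upsilon(1)^2}{1-\lambda}-2\upsilon(1)\sum_j\frac{b_j}{\lambda-a_j}+\sum_{j,k}\frac{b_jb_k(1-\lambda)}{(\lambda-a_j)(\lambda-a_k)} .$$

On the unit circle the real part of the first term is constant. That of the second is largest at $\lambda=-1$.

For the third, put $\lambda=\frac{1+i\omega}{1-i\omega}$, $p=\frac{1-a_j}{1+a_j}$ and $p'=\frac{1-a_k}{1+a_k}$. Then

$$\operatorname{Re}\frac{1-\lambda}{(\lambda-a_j)(\lambda-a_k)}=\frac2{(1+a_j)(1+a_k)}\left[1-\frac{p^2p'^2+\omega^2(p+p'+p^2+pp'+p'^2)}{(\omega^2+p^2)(\omega^2+p'^2)}\right].$$

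Since $p,p'>0$, this is also largest at $\omega=\infty$, that is, at $\lambda=-1$. ∎

Here Griewank's necessary condition is sufficient when strict. The steps $-\alpha H(-1)^{-1}g_k$ converge for every $0<\alpha<2$. This supports his empirical choice of $H(-1)$ for the nonlinear version of the problem.

The second problem tracks the whole state.

**Proposition 5.** *Let $G$ be affine, with $G_y$ symmetric and its spectrum in $[0,\rho]$. Let $f=\frac12|y-y_d|^2+\frac12u^TQu$ with $Q\succeq0$. Then for all $|\lambda|=1$*

$$W(\lambda)\preceq W(1)=\tfrac12H(1)+2G_u^T(I-G_y)^{-3}G_u .$$

*Proof.* We have $H(\lambda)=Q+\sum_{k\ge2}(k-1)G_u^TG_y^{k-2}G_u\,\lambda^{-k}$, with positive semidefinite coefficients. By (9), $T_j$ is the sum of the coefficients with $k\ge j$, so $T_j\succeq0$. Hence $\operatorname{Re}T(\lambda)\preceq T(1)=-H'(1)$. ∎

In this case the exact threshold can exceed $\frac12H(-1)$ by a factor of order $(1-\rho)^{-3}$, although the problem is convex and $G_y$ has real spectrum. If $H(1)\succ0$, we also obtain $\tau\le\frac12+2/(1-\rho)$, independently of $G_u$ and $Q$.

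### 5.1 Summary and Outlook

Griewank's projected Hessians, evaluated on the whole unit circle, determine which lower bounds on a variable preconditioner guarantee convergence. They also give the best rate on each problem when the tolerance $\kappa$ is large. For fixed $\kappa>1$, the best multi-step piggy-back scheme loses a logarithmic factor against simulation in the worst case. The sequential ordering avoids that loss.

Several questions remain. Theorem 1 does not decide the case of equality, and its converse is proved only under (12). The cap in Theorem 2 comes from compactness and has not been quantified. Some of the examples in Theorem 4 have an indefinite Lagrangian Hessian, and we have not proved (21) for the convex subclass. For practical use, the main task is to estimate the critical frequency and direction of $W$ from the running iteration, without forming any projected Hessian.
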